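# Graph-Informed Adversarial Modeling without Factorized Generators: Sharp Subadditivity and a Hyperfiniteness Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when localized discriminators certify a generator that need not factorize. The target is a Bayesian network with bounded mutual information between each node and its parents. The generator is any function of independent noise with a bounded receptive field in the graph. For the divergence interpolating between Kullback–Leibler and Wasserstein, and for any collection of discriminator windows, we bound the global divergence by the sum of the local ones plus an error. The optimal error is, up to constants, the number of nodes that must be deleted so that every remaining component fits in a window. No mixing, positivity or smoothness is assumed. We obtain matching lower bounds over bounded alphabets and deduce a dichotomy: on a class of bounded-degree graphs, bounded windows give a dimension-free guarantee if and only if the class is hyperfinite. On expanders, a local generator can lose almost all of its entropy while matching every marginal on a small constant fraction of the coordinates. We also compute the exact worst-case error of patch discriminators and prove an exponential gap in sample complexity between graph-informed and graph-agnostic objectives.

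**Keywords:** generative adversarial networks, Bayesian networks, $(f,\Gamma)$-divergences, subadditivity, hyperfinite graphs, patch discriminators

## 1 Introduction

Adversarial training in high dimensions often uses many small discriminators, each reading a few coordinates. When the target $Q$ is a Bayesian network on a directed acyclic graph (DAG) $G$, the graph suggests which coordinates to group. Birmpa and Hall (2026) call the resulting model a graph-informed GAN (GiGAN). They train it with interpolative divergences, and they aim to control the global divergence by an average of local ones without forcing the generated law $P$ to factorize over $G$.

Their infimal subadditivity theorems compare the infima of the two objectives over classes that contain $Q$. Both infima are then zero, so the error of a given generator is left open. Some error is unavoidable. On a chain of three fair coins, the output $(Z_1,Z_2,Z_1+Z_2 \bmod 2)$ has every child–parent marginal correct and misses half of the support. Birmpa and Hall suggest that larger neighborhoods tighten the bound, and they ask how neighborhoods should be chosen.

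We answer these questions for generators in which each output depends only on the noise within graph distance $r$. This class contains convolutional and message-passing networks of arbitrary width, whose laws do not factorize in general. Let $\mathfrak D^L$ be the KL–Wasserstein divergence with Lipschitz constant $L$, and let $\mathcal F$ be any collection of windows. We prove

$$\mathfrak D^L(Q\|P)\le\sum_{F\in\mathcal F}\mathfrak D^L(Q_F\|P_F)+C\,\tau(G,\mathcal F),\tag{1}$$

where $\tau(G,\mathcal F)$ is the least number of nodes whose deletion leaves every component inside a window. The constant $C$ does not depend on the number of nodes $n$.

The converse is the harder half. For **every** bounded-degree graph and **every** collection of windows, a one-layer generator can match all the window marginals of a uniform target and still have global divergence at least $L\tau/16$. Its alphabet size depends only on the degree and on $\tau/n$. Consequently, windows of bounded size can make the error per node uniformly small exactly when the graphs are hyperfinite, that is, when deleting an arbitrarily small fraction of the nodes breaks them into bounded pieces.

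Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 contains the main results: the certificate (Theorems 5.1 and 5.2), its converse (Theorems 5.6 and 5.8), and the dichotomy (Theorem 5.9). Section 6 gives applications, and Section 7 discusses limitations.

## 2 Related work

Earlier certificates assume that both distributions have the same graphical structure. Daskalakis and Pan (2017) proved subadditivity of the squared Hellinger distance in that setting. Ding, Daskalakis and Feizi (2021) treated many other discrepancies and introduced subadditivity with an additive error, of which (1) is an instance. Bartl and Eckstein (2025) obtain Wasserstein rates governed by the local dimension, using factorized estimators and Lipschitz kernels. These results do not cover the common pairing of a convolutional generator with patch discriminators (Isola et al., 2017).

Our positive results have relatives in two other areas. Ornstein's (1974) finitely determined processes are those for which local marginals and entropy control the per-coordinate transport distance. Hyperfiniteness (Elek, 2007) ensures that local statistics approximately determine a graph (Newman and Sohler, 2013). We also use the standard passage from concentration to transport inequalities (Bobkov and Götze, 1999).

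Our lower bounds use the classical duality between limited independence and linear codes. Local generators with limited independence are known when the wiring can be chosen freely (Mossel, Shpilka and Trevisan, 2006). With prescribed wiring, separators bound the dimension of a code (Bravyi, Poulin and Terhal, 2010). Baspin (2023) showed that this bound is attained on Euclidean lattices and gave a partial converse on general graphs. The closest precedent is Bartholdi (2016), who used generic linear maps to build pre-injective, non-surjective cellular automata on every non-amenable group. Theorem 5.6 is a quantitative counterpart for arbitrary finite graphs and windows, and it attains the separator bound up to a constant.

## 3 Variational discrepancies

Let $V=\{1,\dots,n\}$. Each $\mathcal X_i$ is a compact metric space of diameter at most one, and finite alphabets carry the discrete metric unless stated otherwise. On $\mathcal X_U=\prod_{i\in U}\mathcal X_i$ we use $d(x,y)=\sum_{i\in U}d_i(x_i,y_i)$, and $W$ is the corresponding 1-Wasserstein distance.

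For $L>0$, the interpolative divergence of Dupuis and Mao (2022) and Birrell et al. (2022) is

$$\mathfrak D^L(Q\|P)=\min_R\{L\,W(Q,R)+\mathrm{KL}(R\|P)\}=\sup_{\mathrm{Lip}(\gamma)\le L}\{E_Q\gamma-\log E_Pe^{\gamma}\}.\tag{2}$$

It lies in $[0,Ln]$, so $\mathfrak D^L/n$ measures error per node. It is $L$-Lipschitz in $Q$ with respect to $W$. Taking $\gamma=L\,d(\cdot,\operatorname{supp}P)$ and $R=P$ in (2) gives

$$L\,E_Q\,d(X,\operatorname{supp}P)\le\mathfrak D^L(Q\|P)\le L\,W(Q,P).\tag{3}$$

Besides the chain rule and data processing for KL, we use the following identity, valid for a joint law $R$ with block marginals $R_j$:

$$\mathrm{KL}(R\|\otimes_j\nu_j)=\mathrm{KL}(R\|\otimes_jR_j)+\sum_j\mathrm{KL}(R_j\|\nu_j).\tag{4}$$

## 4 Bayesian networks, local generators and windows

Let $G$ be a DAG on $V$. Distances, degrees and components refer to the underlying undirected graph, whose degrees are at most $\Delta$, with $\Delta\ge2$. Write $\mathcal N_r(U)$ for the nodes within distance $r$ of $U$, and put

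$$\partial U=\mathcal N_1(U)\setminus U,\qquad\kappa_r=\max_i|\mathcal N_r(i)|\le\Delta^{r+1}.$$

Let $\mathcal P^G$ be the set of laws that factorize over $G$. For $Q\in\mathcal P^G$, let

$$I_i(Q)=E_Q\,\mathrm{KL}(Q_{i|\mathrm{Pa}(i)}\|Q_i)$$

be the mutual information between node $i$ and its parents. We write $Q\in\mathcal P^G_M$ if $I_i(Q)\le M$ for all $i$. Every network whose variables take at most $q$ values belongs to $\mathcal P^G_{\log q}$. So does every network on $[0,1]^n$ with conditional densities bounded by $q$. The class $\mathcal P_0^G$ consists of the product laws.

**Definition 4.1 (Local generator).** We write $P\in\mathcal L_r$ if $P$ is the law of $X_i=g_i(Z_{\mathcal N_r(i)})$, $i\in V$, for independent random variables $(Z_u)_{u\in V}$ and measurable maps $g_i$.

**Definition 4.2 (Separation number).** Let $\mathcal F$ be a collection of subsets of $V$, called windows. A set is *visible* if it lies in a window. For $s\ge1$, $\tau_s(G,\mathcal F)$ is the least size of a set $S$ such that $V\setminus S$ splits into visible sets at pairwise distance greater than $s$ in $G$. We abbreviate $\tau=\tau_1$.

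For $r\ge1$,

$$\tau\le\tau_{2r}\le\kappa_r\,\tau.\tag{5}$$

To see the second inequality, take an optimal $S$ for $\tau$ and delete $\mathcal N_r(S)$. A path between surviving nodes from different components of $G-S$ passes through $S$, so its length exceeds $2r$.

**Definition 4.3 (Hyperfiniteness).** Let $\mathcal F_k$ be the collection of all sets of at most $k$ nodes. A class $\mathcal G$ of graphs is *hyperfinite* if for every $\varepsilon>0$ there is $k$ such that $\tau(G,\mathcal F_k)\le\varepsilon|V(G)|$ for all $G\in\mathcal G$.

Grids of fixed dimension are hyperfinite. So is every class excluding a fixed minor, including trees and planar graphs, by the separator theorem of Alon, Seymour and Thomas (1990). Expanders are not.

## 5 GiGANs with local generators

### 5.1 Pointwise additivity and subadditivity

Birmpa and Hall observe that the minimizer $R$ in (2) need not factorize, which blocks the classical proof of subadditivity. We avoid this minimizer and assemble a competitor from the local ones. The extra cost is at most the information that the target carries across block boundaries.

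**Theorem 5.1 (Additivity up to the boundary).** *Let $r\ge0$, and let $B_1,\dots,B_m\subset V$ be blocks at pairwise distance greater than $2r$. Let $S$ be the complement of their union, and let $J$ be the set of nodes $i$ for which $\{i\}\cup\mathrm{Pa}(i)$ lies in no single block. For $Q\in\mathcal P^G$ and $P\in\mathcal L_r$, with $T=\sum_{i\in J}I_i(Q)$,*

$$0\le\mathfrak D^L(Q\|P)-\sum_j\mathfrak D^L(Q_{B_j}\|P_{B_j})\le L|S|+T,\tag{6}$$

$$0\le W(Q,P)-\sum_jW(Q_{B_j},P_{B_j})\le|S|+\kappa_r\sqrt{nT/2}.\tag{7}$$

*Proof.* Put $B=\bigcup_jB_j$. The sets $\mathcal N_r(B_j)$ are disjoint, so $P_B=\otimes_jP_{B_j}$. For any $R$, restricting a coupling to the blocks gives $W(Q,R)\ge\sum_jW(Q_{B_j},R_{B_j})$. Data processing and (4) give $\mathrm{KL}(R\|P)\ge\sum_j\mathrm{KL}(R_{B_j}\|P_{B_j})$. Both lower bounds follow.

For the upper bounds, fix laws $R_j$ on the blocks. Let $\pi_j$ be the transition kernel of an optimal coupling of $Q_{B_j}$ with $R_j$. Draw $X\sim Q$. Given $X$, draw $Y_{B_j}\sim\pi_j(\cdot|X_{B_j})$ independently over $j$, and then draw $Y_S\sim P_{S|B}(\cdot|Y_B)$. The law $R$ of $Y$ satisfies

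$$W(Q,R)\le\sum_jW(Q_{B_j},R_j)+|S|.\tag{8}$$

Let $Q'$ be the network obtained from $Q$ by replacing the kernel of each $i\in J$ with the marginal $Q_i$. All its remaining edges lie inside blocks, so $Q'_B=\otimes_jQ'_{B_j}$. The chain rule gives $\mathrm{KL}(Q\|Q')=T$. The product kernel $\otimes_j\pi_j$ sends $Q_B$ to $R_B$ and sends $Q'_B$ to a product law $\otimes_jR'_j$. Hence, by (4) and data processing,

$$\mathrm{KL}(R_B\|\otimes_jR_j)\le\mathrm{KL}(R_B\|\otimes_jR'_j)\le\mathrm{KL}(Q_B\|Q'_B)\le T.$$

Using (4) once more,

$$\mathrm{KL}(R\|P)=\mathrm{KL}(R_B\|P_B)\le\sum_j\mathrm{KL}(R_j\|P_{B_j})+T.\tag{9}$$

Choosing each $R_j$ to be the local minimizer in (2) and combining (8) with (9) proves (6).

For (7), choose $R_j=P_{B_j}$, so that $\mathrm{KL}(R\|P)\le T$. Let $\gamma$ be 1-Lipschitz. Changing one $Z_u$ changes $\gamma(g(Z))$ by at most $\kappa_r$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\log E_Pe^{t(\gamma-E_P\gamma)}\le t^2n\kappa_r^2/8$. By the Donsker–Varadhan formula,

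$$E_R\gamma-E_P\gamma\le\inf_{t>0}\Big\{\frac Tt+\frac{tn\kappa_r^2}{8}\Big\}=\kappa_r\sqrt{nT/2}.$$

This bounds $W(R,P)$, and (8) completes the proof. ∎

Theorem 5.1 yields the optimal error for arbitrary windows.

**Theorem 5.2 (Sharp subadditivity).** *Let $r\ge1$. Let $\mathsf e$ be the smallest number such that*

$$\mathfrak D^L(Q\|P)\le\sum_{F\in\mathcal F}\mathfrak D^L(Q_F\|P_F)+\mathsf e$$

*for all state spaces, all $Q\in\mathcal P^G_M$ and all $P\in\mathcal L_r$. Then*

$$L\,\tau_{2r}\le\mathsf e\le\big(L+(\Delta+1)M\big)\,\tau_{2r}.$$

*The lower bound is approached with $Q$ uniform and $P_F=Q_F$ for every window.*

*Proof.* Take blocks realizing $\tau_{2r}$ and assign each to a window containing it. The argument for the lower bound in (6), applied inside a window $F$, shows that the divergences of its assigned blocks sum to at most $\mathfrak D^L(Q_F\|P_F)$. Distinct blocks are not adjacent, so $J\subset\mathcal N_1(S)$ and $T\le(\Delta+1)M|S|$. The upper bound now follows from (6).

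For the lower bound, let $H$ join nodes at distance at most $2r$, and let $q$ be a power of two. For each invisible set $C$ that is connected in $H$, choose a spanning tree of $H[C]$ and label its edges with independent uniform elements of $\mathbb F_q$. Store each label at a node within distance $r$ of both endpoints. For $i\in C$, let $X_i^C$ be the sum of the incident labels. Then $X^C$ is uniform on the zero-sum hyperplane of $\mathbb F_q^C$, so each proper subvector is uniform.

Let $P$ be the law of the outputs $X_i=(X_i^C)_{C\ni i}$, and let $Q$ be uniform on the same product of alphabets. Then $P\in\mathcal L_r$. No window contains any $C$, so $P_F=Q_F$ for all $F$.

With $Q$-probability at least $1-2^n/q$, a point $x$ violates all the zero-sum constraints. The set where such an $x$ differs from any $y\in\operatorname{supp}P$ meets every $C$. Deleting it from $H$ leaves only visible components, so $d(x,y)\ge\tau_{2r}$. Apply (3) and let $q\to\infty$. ∎

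Together with (5), this proves (1).

**Remark 5.3 (Interpolation improves localization).** The square root in (7) cannot be removed. On a chain, let $X_i=(\sigma,\xi_i)$, where $\sigma$ is a fair sign and, given $\sigma$, the $\xi_i$ are independent $\mathrm{Bernoulli}(\frac12+\sigma\theta)$ variables. Under $P$, let $\sigma=1$ and let the $\xi_i$ be fair coins. Take $d_i$ to be half the Hamming distance, and cut the chain into blocks of length $k$, with $r=0$.

Let $w_k$ be the Hamming–Wasserstein distance from the law of $(\xi_1,\dots,\xi_k)$ to the uniform law. Then $2W(Q_U,P_U)=|U|/2+w_{|U|}$. The bound $\mathrm{KL}\le\log(1+\chi^2)\le\log\cosh(4k\theta^2)$ and the transport inequality above give $w_k\le2k^{3/2}\theta^2$. Testing with $|\sum_i\xi_i-n/2|$ gives $w_n\ge n\theta-\sqrt n/2$.

For $\theta=1/(4\sqrt k)$, the gap in (7) is therefore at least $n/(16\sqrt k)-\sqrt n/4$, whereas the gap in (6) is at most $(n/k)\log2$. For KL itself the gap can be infinite, as the three-coin example shows. Thus the interpolative divergence localizes better than either of its endpoints.

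**Remark 5.4 (Proximal optimal transport).** The proof of (6) uses only that the cost is a sum of continuous coordinate costs with values in $[0,1]$. It therefore applies to the KL-based proximal optimal transport divergences of Baptista et al. (2025) with such costs.

### 5.2 Generators that pass every local test

The example in Theorem 5.2 uses alphabets that grow rapidly with $n$. It leaves open whether local tests do better on variables of bounded size. We now show that they do not. The main tool is a random linear generator.

**Lemma 5.5.** *Let $K$ be a graph with degrees at most $\Delta$, and let $\mathcal U$ be a family of nonempty vertex sets that is closed under taking nonempty subsets. Let $h\in(0,1]$, $a\in\mathbb N$, and $b_u\in\{1,2\}$ for $u\in K$. Suppose that*

$$|\partial U|\ge h|U|\quad\text{and}\quad\sum_{u\in U\cup\partial U}b_u\ge a|U|+|\partial U|\qquad\text{for all }U\in\mathcal U.\tag{10}$$

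*Let $q\ge21\Delta^2/h$ be a prime power, and let the $Z_u\in\mathbb F_q^{b_u}$ be independent and uniform. There are matrices $A_{iu}\in\mathbb F_q^{a\times b_u}$ and a set $V_0$ of at most $|K|/(q-1)$ vertices such that the outputs*

$$Y_i=\sum_{u\in\mathcal N_1(i)}A_{iu}Z_u$$

*are jointly uniform on every $U\in\mathcal U$ disjoint from $V_0$.*

*Proof.* Choose all matrix entries independently and uniformly. A *relation* is a nonzero vector $\lambda\in(\mathbb F_q^a)^K$ satisfying

$$\sum_{i\in\mathcal N_1(u)}\lambda_i^{\top}A_{iu}=0\qquad\text{for all }u\in K.\tag{11}$$

A *circuit* is an inclusion-minimal set among the supports $\{i:\lambda_i\ne0\}$ of relations. If $Y_U$ is not uniform, then $Z\mapsto Y_U$ is not surjective, so $U$ contains a circuit. We may therefore take $V_0$ to be the union of the circuits in $\mathcal U$. It remains to bound its expected size.

A circuit $U$ with $|\partial U|=s$ has two properties.

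1. *It cannot be split into two nonempty parts with disjoint closed neighborhoods.* Otherwise, restricting its relation to one part would give a relation with smaller support.
2. *The induced graph $K[U]$ has at most $2s+1$ components.* The restriction of the relation to any component satisfies (11) for $u\notin\partial U$, and only $2s$ or fewer scalar equations remain. If there were at least $2s+2$ components, a nontrivial combination of $2s+1$ of these restrictions would be a relation with smaller support.

For $U\in\mathcal U$ we also have $s\ge1$ and $|U|\le s/h$. By Lemma A.1, a given vertex lies in at most $(e^3\Delta^2/2h)^s\le(q/2)^s$ sets with these properties and this boundary size.

Fix $\lambda$ with support $U\in\mathcal U$. For $u\in U\cup\partial U$, the left sides of (11) are independent and uniform. By (10), $\lambda$ is a relation with probability at most $q^{-a|U|-s}$. Up to scalar multiples there are at most $q^{a|U|}/(q-1)$ choices of $\lambda$. Thus $U$ is a circuit with probability at most $q^{-s}/(q-1)$, and

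$$E|V_0|\le|K|\sum_{s\ge1}\Big(\frac q2\Big)^s\frac{q^{-s}}{q-1}=\frac{|K|}{q-1}.$$

Some choice of matrices meets this bound. ∎

To apply the lemma on an arbitrary graph, we must decide where to save randomness. A minimum separator identifies the right nodes.

**Theorem 5.6 (Converse over bounded alphabets).** *Suppose that $\tau=\tau(G,\mathcal F)\ge\varepsilon n$ with $\varepsilon>0$. Let $q\ge42\Delta^2/\varepsilon$ be a prime power, and let $Q$ be uniform on $(\mathbb F_q^2)^V$. There is $P\in\mathcal L_1$ such that $P_F=Q_F$ for all $F\in\mathcal F$ and*

$$E_Q\,d(X,\operatorname{supp}P)\ge\tau/16.$$

*In particular, $\mathfrak D^L(Q\|P)\ge L\tau/16$ and $W(Q,P)\ge\tau/16$.*

*Proof. Step 1: an expanding core.* Put $h=\varepsilon/2$ and start with $K=V$. Boundaries are taken in the current induced graph on $K$. While some nonempty visible $U\subset K$ has $|\partial U|<h|U|$, remove $U\cup\partial U$ from $K$ and add $\partial U$ to a set $S_0$, initially empty. The removed sets are disjoint, so at the end $|S_0|\le hn\le\tau/2$. In the final graph $K$, every visible set satisfies $|\partial U|\ge h|U|$.

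*Step 2: a minimum separator.* Let $S\subset K$ be a smallest set for which all components of $K-S$ are visible. Every component of $G-(S_0\cup S)$ lies in a removed set $U$ or is a component of $K-S$. Hence $|S_0|+|S|\ge\tau$, and $|S|\ge\tau/2$.

Let $U\subset K$ be visible. Deleting $(S\setminus U)\cup\partial U$ from $K$ also leaves visible components, because each lies in $U$ or in a component of $K-S$. This set has size $|S|-|S\cap(U\cup\partial U)|+|\partial U|$. Minimality of $S$ gives

$$|S\cap(U\cup\partial U)|\le|\partial U|.\tag{12}$$

*Step 3: the generator.* Take $a=2$, with $b_u=1$ on $S$ and $b_u=2$ elsewhere. By (12),

$$\sum_{u\in U\cup\partial U}b_u=2|U|+2|\partial U|-|S\cap(U\cup\partial U)|\ge2|U|+|\partial U|.$$

Lemma 5.5 applies to the nonempty visible subsets of $K$. Output $Y_i$ at $i\in K\setminus V_0$, and output fresh uniform symbols at all other nodes. The resulting law $P$ belongs to $\mathcal L_1$ and is uniform on every window.

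Since $q\ge168/\varepsilon$, we have $|V_0|\le\tau/8$. The support $\mathcal C$ of $P$ is a linear space whose dimension is at most the number of scalar noise variables:

$$\dim\mathcal C\le2n-|S|+2|V_0|\le2n-\tau/4.$$

*Step 4: the distance.* By Jensen's inequality,

$$q^{-3E_Qd(X,\mathcal C)}\le\sum_{y\in\mathcal C}E_Q\,q^{-3d(X,y)}\le|\mathcal C|\,(q^{-2}+q^{-3})^n\le q^{-\tau/4}e^{n/q}\le q^{-3\tau/16}.$$

Thus $E_Qd(X,\mathcal C)\ge\tau/16$, and (3) gives the remaining claims. ∎

For $\mathcal F=\mathcal F_k$, the dual $\mathcal C^\perp$ is a code with checks on closed neighborhoods, distance greater than $k$, and dimension at least $\tau/4$. On a bounded-degree graph with expansion $\alpha$, taking $k=\lfloor n/2\rfloor$ gives dimension $\Omega(\alpha n)$ and distance $\Omega(n)$. These are the parameters that Baspin (2023, Section 5) identifies as needed to saturate the expansion bound. That construction gives $\Omega(\alpha^2n/\log n)$ for both but is binary, whereas ours uses a field of size $O(1/\alpha)$.

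We can pass to binary variables at a logarithmic cost. Call a law on $\{0,1\}^V$ *$k$-wise uniform* if every set of at most $k$ coordinates is uniform.

**Corollary 5.7 (Binary variables).** *Suppose that $\tau(G,\mathcal F_k)\ge\varepsilon n$. Let $\beta=O(\log(\Delta/\varepsilon))$ be the least positive integer with $2^\beta\ge168\beta^2\Delta^5/\varepsilon$, and assume $k\ge2\beta\Delta$. There is a $\lfloor k/(2\beta\Delta)\rfloor$-wise uniform $P\in\mathcal L_{4\beta\Delta}$ on $\{0,1\}^V$ such that, for uniform $Q$,*

$$E_Q\,d(X,\operatorname{supp}P)\ge\frac{\varepsilon n}{32\beta\Delta}.$$

*Proof.* Put independent fair bits on the components with fewer than $2\beta$ nodes. By Lemma A.2, partition the other components into $n'\le n/(2\beta)$ connected clusters with sizes in $[2\beta,2\beta\Delta]$. Contracting the clusters gives a graph $G'$ with degrees at most $2\beta\Delta^2$.

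Let $k'=\lfloor k/(2\beta\Delta)\rfloor$ and $\tau'=\tau(G',\mathcal F_{k'})$. Expanding a separator of $G'$ gives $\tau(G,\mathcal F_k)\le2\beta\Delta\,\tau'$. Hence $\tau'\ge\varepsilon n/(2\beta\Delta)\ge(\varepsilon/\Delta)n'$.

Apply Theorem 5.6 to $G'$ with $q=2^\beta$. Write the symbol of each cluster on $2\beta$ of its nodes, and give its other nodes fresh fair bits. Nodes in adjacent clusters are within distance $4\beta\Delta$, and any $k'$ nodes meet at most $k'$ clusters. Each wrong symbol contains a wrong bit, so the expected distance is at least $\tau'/16$. ∎

On expanders the failure is much more severe, and it is not confined to uniform targets.

**Theorem 5.8 (Undetectable mode collapse).** *Suppose that $|\partial U|\ge\alpha|U|$ whenever $|U|\le n/2$, where $\alpha>0$. Let $Q\in\mathcal L_r$ be generated from $\ell$ fair bits per node, and let $\eta>0$. There are $r'$, $n_0$ and $c>0$, depending only on $\Delta,\alpha,r,\ell,\eta$, with the following property. If $n\ge n_0$, some $P\in\mathcal L_{r'}$ is supported on at most $2^{\eta n}$ points and satisfies $P_F=Q_F$ for all $|F|\le cn$.*

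*Proof.* Put $w=\lceil3/\eta\rceil$ and $a=\ell\Delta w$, and choose an integer $t$ with $(1+\alpha)^t\ge(a+1)\Delta$. Let $q=2^\beta$ and $m=w\beta$. Take $\beta$ large enough that $q>a$ and $q\ge21(m\Delta^{t+2})^2$, and set $n_0=m$.

The graph is connected, so Lemma A.2 partitions it into connected clusters with sizes in $[m,\Delta m]$. Let $K$ join clusters at distance at most $t$. Its degrees are at most $m\Delta^{t+2}$.

Let $\mathcal U$ consist of the nonempty sets of at most $n/(2(a+1)\Delta m)$ clusters. For $U\in\mathcal U$, the $t$-neighborhood of the union of its clusters has size at least

$$\min\{n/2,\,(1+\alpha)^tm|U|\}\ge(a+1)\Delta m|U|.$$

It therefore meets at least $(a+1)|U|$ clusters, so $|\partial U|\ge a|U|$ in $K$. Thus (10) holds with $h=1$ and all $b_u=2$.

Apply Lemma 5.5, and replace the outputs on $V_0$ by fresh uniform symbols. The total number of seed bits is at most

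$$|K|\Big(2\beta+\frac{a\beta}{q-1}\Big)\le\frac{3\beta n}{m}\le\eta n.$$

Each cluster receives $a\beta=\ell\Delta m$ output bits, enough to give $\ell$ bits to each of its nodes. Feed these bits to the generator of $Q$, and call the resulting law $P$. It belongs to $\mathcal L_{r+t+2\Delta m}$. The coordinates in $F$ read bits from at most $\Delta^{r+1}|F|$ clusters. For $c$ small and $|F|\le cn$, these bits are jointly uniform, so $P_F=Q_F$. ∎

### 5.3 The dichotomy

**Theorem 5.9.** *For a class $\mathcal G$ of DAGs with degrees at most $\Delta$, the following are equivalent.*

**(a)** *The class $\mathcal G$ is hyperfinite.*

**(b)** *For all $r,L,M$ and $\eta>0$ there is a radius $\rho$ such that, for all $G\in\mathcal G$, all state spaces, all $Q\in\mathcal P^G_M$ and all $P\in\mathcal L_r$,*

$$\frac1n\mathfrak D^L(Q\|P)\le\frac1n\sum_{i=1}^n\mathfrak D^L(Q_{\mathcal N_\rho(i)}\|P_{\mathcal N_\rho(i)})+\eta.$$

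**(c)** *For all $r,L,M$ and $\eta>0$ there is $k$ such that each $G\in\mathcal G$ has disjoint windows $B_j$ of size at most $k$ satisfying, for all such $Q$ and $P$,*

$$0\le\mathfrak D^L(Q\|P)-\sum_j\mathfrak D^L(Q_{B_j}\|P_{B_j})\le\eta n.$$

**(d)** *For all $r$ and $\eta>0$ there is $k$ such that, for all $G\in\mathcal G$, every $k$-wise uniform $P\in\mathcal L_r$ on $\{0,1\}^V$ satisfies $\mathfrak D^1(Q\|P)\le\eta n$, where $Q$ is uniform.*

*The same equivalences hold with $W$ in place of the interpolative divergence.*

*Proof.* We may assume $r\ge1$. Suppose that (a) holds, and choose $k$ with $\tau(G,\mathcal F_k)\le\varepsilon n$ throughout $\mathcal G$. The construction proving (5) gives blocks of size at most $k$ with $|S|\le\Delta^{r+1}\varepsilon n$ and $T\le(\Delta+1)M|S|$. For small $\varepsilon$, the errors in (6) and (7) are at most $\eta n$. This proves (c).

Each block lies in a connected set of at most $k$ nodes, so it lies in $\mathcal N_k(i)$ for each of its nodes $i$. Choose one such node per block. Both discrepancies decrease under marginalization, so (b) follows with $\rho=k$.

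Either (b) or (c) implies (d). The windows have bounded size, so all local terms vanish for a $k$-wise uniform law once $k$ is large.

If (a) fails, there is $\varepsilon>0$ such that for every $k$ some $G\in\mathcal G$ has $\tau(G,\mathcal F_k)>\varepsilon n$. Corollary 5.7 then gives laws that are uniform to arbitrarily high order. Their receptive radius and their lower bound on the error per node do not depend on $k$. By (3), statement (d) fails for both discrepancies. ∎

**Remark 5.10 (General $f$).** Let $f$ be strictly convex with $f(1)=0$, and let $\Gamma$ be the $L$-Lipschitz functions. The $(f,\Gamma)$-divergence $\mathfrak D_f^\Gamma$ is obtained by replacing KL with $\mathfrak D_f$ in the minimum in (2). Inequality (3) still holds, since every admissible $R\ll P$ is supported on $\operatorname{supp}P$. All our lower bounds therefore carry over.

Strict convexity gives $\mathrm{TV}\le\delta+C_{f,\delta}\mathfrak D_f$ for each $\delta>0$. On a block $B$ of size at most $k$, the triangle inequality then yields

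$$W(Q_B,P_B)\le\delta|B|+C_{f,\delta,k,L}\,\mathfrak D_f^\Gamma(Q_B\|P_B).$$

By (7) and (3), hyperfiniteness is thus equivalent to (b) for $\mathfrak D_f^\Gamma$, provided a factor independent of $n$ is allowed in front of the local average.

## 6 Pointwise subadditivity in action

### 6.1 Patch discriminators and ancestor families

Let $V=\mathbb Z_m^D$, with nodes adjacent at $\ell_\infty$ distance one and any acyclic orientation. Let the windows be all cubes of side $w$, and suppose that $w+2r$ divides $m$. Then

$$\frac{\tau_{2r}}n=1-\Big(\frac{w}{w+2r}\Big)^D.\tag{13}$$

Cubes separated by corridors of width $2r$ give the upper bound. For the lower bound, dilate a visible set $U$ by $r$ along one axis at a time. Each nonempty line section has at most $w$ points and gains at least $2r$. Hence $|\mathcal N_r(U)|\ge(1+2r/w)^D|U|$. The dilations of separated blocks are disjoint, which proves (13).

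By (7) and Theorem 5.2, the quantity (13) is exactly the supremum of $W(Q,P)/n$ over all alphabets, all product targets, and all $P\in\mathcal L_r$ that match every patch. The order $1/w$ already occurs for binary pixels: impose even parity on disjoint segments of length $w+1$.

The shape of the windows also matters. Birmpa and Hall enlarge families by adding ancestors. On a complete binary tree directed away from the root, no such window contains two siblings. A separator must therefore meet each triple formed by two sibling leaves and their parent, so $\tau\ge n/4$ at every ancestor depth. Undirected balls of growing radius make $\tau/n$ tend to zero.

### 6.2 Dimension-free learning

Let $\hat Q$ be the empirical law of $N$ independent samples from $Q\in\mathcal P^G_M$. Assume that $G$ belongs to a hyperfinite class, and take the windows of Theorem 5.9(c).

**Proposition 6.1.** *Suppose that each $\mathcal X_i$ splits into $q$ measurable cells of diameter at most $\delta$. Let $\mathcal M\subset\mathcal L_r$ be any model class, and let $\hat P$ be a measurable minimizer of $\sum_j\mathfrak D^L(\hat Q_{B_j}\|P_{B_j})$ over $\mathcal M$, up to tolerance $\zeta n$. Then*

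$$\frac1nE\,\mathfrak D^L(Q\|\hat P)\le\frac1n\inf_{P\in\mathcal M}\mathfrak D^L(Q\|P)+\eta+\zeta+2L\delta+L\sqrt{q^k/N}.$$

*Proof.* Uniformly in $P$, the empirical and population local objectives differ by at most $\Xi=L\sum_jW(\hat Q_{B_j},Q_{B_j})$. By Theorem 5.9(c), the excess global divergence of $\hat P$ is at most $(\eta+\zeta)n+2\Xi$.

Each block has at most $q^k$ cells, so the expected total variation error of its cell frequencies is at most $\frac12\sqrt{q^k/N}$. Coupling within cells gives $E\,\Xi\le Ln\big(\delta+\frac12\sqrt{q^k/N}\big)$. ∎

The required sample size depends neither on $n$ nor on the capacity of $\mathcal M$, and the model may be misspecified. In contrast, an unrestricted monolithic Lipschitz discriminator can require exponentially many samples to choose between two local generators. The mechanism is the sample bias studied for Wasserstein objectives by Arora et al. (2017) and Bellemare et al. (2017).

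**Proposition 6.2.** *Let $p=1/(2+2e^L)$ and $Q=\mathrm{Bernoulli}(p)^{\otimes n}$. If $\log N<np(1-e^{-L})/4$, then with probability at least $1-e^{-nNp^2/2}$,*

$$\mathfrak D^L(\hat Q\|\delta_0)<\mathfrak D^L(\hat Q\|Q).$$

*The global objective on $\mathcal M=\{Q,\delta_0\}$ then selects the point mass at zero, whose error per node is $Lp$.*

*Proof.* Let $x^1,\dots,x^N$ be the samples and let $\hat p$ be their overall fraction of ones. Then $\mathfrak D^L(\hat Q\|\delta_0)=Ln\hat p$. Put

$$a_j=-\log E_Q\,e^{-Ld(x^j,X)},\qquad\gamma(y)=\max_j\{a_j-Ld(x^j,y)\}.$$

The function $\gamma$ is $L$-Lipschitz, $\gamma(x^j)\ge a_j$, and $E_Qe^\gamma\le N$. A coordinate equal to one contributes at least $L-p(e^L-1)$ to $a_j$, and a zero contributes at least $p(1-e^{-L})$. By (2),

$$\mathfrak D^L(\hat Q\|Q)-Ln\hat p\ge np(1-e^{-L})\big(1-\hat p(1+e^L)\big)-\log N.$$

The right side is positive when $\hat p\le3p/2$. Hoeffding's inequality gives the stated probability. ∎

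## 7 Discussion

For local generators, the choice of discriminator neighborhoods reduces to a graph partitioning problem. The worst undetectable error is comparable to the separation number. On hyperfinite classes, the localized objective with bounded windows approximates the global one uniformly over generators. On every other bounded-degree class, no objective built from marginals of bounded size can do so, even with unlimited data.

Neither standing assumption can simply be dropped. On a long chain, a non-local generator can repeat $w$ random bits periodically and match fair coins on every interval of length $w$. Conversely, storing those $w$ bits in the low-order digits of each real coordinate gives a Markov target arbitrarily close to that periodic law. Windows of length $w$ barely distinguish it from fair coins, and its mutual information per edge is $w\log2$.

Our results concern objectives and their minimizers, and they do not address the convergence of gradient training. The binary lower bound loses a logarithmic factor and uses a logarithmically growing receptive radius. Whether these losses are necessary remains open.

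## Appendix A. Supporting material

The first lemma adapts the count of connected sets with a given boundary size (Fomin and Villanger, 2012) to sets with several components.

**Lemma A.1.** *Let a graph have degrees at most $\Delta$, with $\Delta\ge2$. Fix a vertex $v$, an integer $s\ge1$ and $h\in(0,1]$. There are at most $(e^3\Delta^2/2h)^s$ sets $U\ni v$ with $|\partial U|=s$ and $|U|\le s/h$ that have properties 1 and 2 in the proof of Lemma 5.5.*

*Proof.* Order the vertices and explore $U$, starting with $v$ accepted and all other vertices undecided. Whenever an undecided vertex is adjacent to an accepted one, take the first such vertex and record one bit. Accept it if it lies in $U$, and reject it otherwise. Number the rejected vertices in order of rejection.

If this procedure stalls before exhausting $U$, the accepted set is a union of components of the graph induced on $U$. By property 1, some rejected vertex has an undecided neighbor in $U$. Record the lexicographically least pair $(j,l)$ such that the $l$-th neighbor of the $j$-th rejected vertex is an undecided element of $U$. Accept that neighbor and continue.

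The recorded pairs increase strictly. Indeed, a smaller pair that is valid later would already have been valid when the earlier pair was chosen. By property 2, the pairs form a subset of $\{1,\dots,s\}\times\{1,\dots,\Delta\}$ of size at most $2s$. The bit string has length at most $|U|+s\le2s/h$ and contains exactly $s$ rejections.

The positions of the rejections and the set of pairs determine $U$. One replays the exploration, using the next pair at each stall, and stops at the first stall for which no pair remains. The number of sets is therefore at most

$$\binom{\lfloor2s/h\rfloor}{s}\sum_{j\le2s}\binom{\Delta s}{j}\le\Big(\frac{2e}h\Big)^s\Big(\frac{e\Delta}2\Big)^{2s}=\Big(\frac{e^3\Delta^2}{2h}\Big)^s.\qquad∎$$

**Lemma A.2.** *A connected graph with degrees at most $\Delta$ and at least $m$ vertices can be partitioned into connected sets with sizes in $[m,\Delta m]$.*

*Proof.* Root a spanning tree at a leaf, so that each vertex has at most $\Delta-1$ children. While at least $m$ vertices remain, remove a minimal descendant subtree with at least $m$ vertices. Its size is at most $1+(\Delta-1)(m-1)$. Any final remainder has fewer than $m$ vertices, is connected, and is adjacent to the last subtree removed. Merging it with that subtree gives a connected set of size at most $\Delta m$. ∎
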